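# Can the execution schedule make price trajectory data redundant?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li et al. (2022) showed that, for metaorders executed at a constant rate, the price trajectory typically says more about market impact than the realized cost does. We ask how much of this gap is caused by the constant rate. We consider the propagator model with Brownian noise, a nonincreasing decay kernel, a deterministic schedule and an unknown impact amplitude, with prices observed during the execution. If impact is linear and the kernel is known and not purely permanent, exactly one buy schedule makes the cost a sufficient statistic for the whole trajectory. For impact $v^\delta$ with $0<\delta\le1$, such a schedule exists for all these kernels and all horizons if and only if $\delta\ge\frac12$. For linear impact we also find the unique schedule that maximizes the share of Fisher information kept by the cost in the worst case over kernels. This share is $58.2\%$, against zero for the constant rate. If post-trade prices are observed too, the best guarantee for linear impact and completely monotone kernels is exactly one half, provided the schedule may sell and run indefinitely.

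## 1 Introduction

Market impact models are often fitted to the realized costs of past metaorders. Each cost is a weighted average of the prices seen during the order, so this practice discards data. Li et al. (2022) measured the loss by Fisher information for orders executed at a constant rate (VWAP orders). The loss can be severe. For the decay kernel $t^{-\gamma}$ with $\gamma=0.4$, they found that the cost keeps $65.1\%$ of the information in the trajectory. For $\gamma\ge\frac12$ the share is zero (Example 2).

That comparison fixes the execution schedule and varies what is recorded. However, the owner of the data also chooses the schedule. The schedule determines both the drift of the price and the weights with which the cost averages the price. We therefore ask whether one can trade in such a way that the cost is already the right average, so that the trajectory adds nothing.

We study this question when the unknown parameter is the amplitude of the impact. Except in the last item below, prices are observed from the start of the order to its end.

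1. **A known kernel.** Suppose the kernel is nonincreasing and not purely permanent. For linear impact, exactly one buy schedule of a given size and duration makes the cost sufficient. Such a schedule also exists for logarithmic impact and for $v^\delta$ with $\frac12\le\delta<1$. For every $\delta<\frac12$ existence can fail, so square-root impact is the exact threshold (Theorem 1).
2. **Power laws.** For the kernel $t^{-\gamma}$, $0<\gamma<1$, and impact $v^\delta$, $0<\delta\le1$, the schedule exists and is unique whenever $2\delta+\gamma\ge1$. For linear impact it is given by a Mittag-Leffler function (Theorem 2).
3. **All kernels at once.** For linear impact, the trading rate $\sin(\pi t/2T)\cosh(c(1-t/T))$ with $c\approx2.1063$ makes the cost keep at least $58.2\%$ of the information for every nonincreasing kernel. Every other schedule has a smaller guarantee (Theorem 3).
4. **Post-trade prices.** For linear impact and completely monotone kernels, with prices recorded forever, the best guarantee is exactly $\frac12$. Our schedule attaining it has an infinite horizon and sometimes sells (Theorem 4).

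The third result has a direct use. Under that schedule, the plain average of realized costs estimates the expected cost with less than $1.72$ times the variance available to an observer who sees every trajectory and knows the kernel.

### 1.1 Related Works and Motivation

#### 1.1.1 Market Impact Modeling and Estimation

Our model contains those of Almgren and Chriss (2001) and Obizhaeva and Wang (2013), and the propagator model of Bouchaud et al. (2004) and Gatheral (2010). Schedules are usually chosen to minimize cost or risk, as in Gatheral et al. (2012). Moallemi et al. (2008) also account for the information that a schedule reveals to an arbitrageur. On the statistical side, Almgren et al. (2005) fit impact to realized costs and post-trade prices. Neuman and Zhang (2023) and Neuman et al. (2023) estimate the kernel from price data.

The closest work is Li et al. (2022), whose Gaussian framework we adopt. For a VWAP order observed on a grid, their Theorem 2 shows that the whole trajectory is minimal sufficient when a power-law or exponential kernel has unknown parameters. Their Theorem 3 identifies the sufficient statistic when the kernel is known, and computes the information in the VWAP cost. Their Section 3.3 lists sufficient price points for piecewise constant rates in the Almgren–Chriss model. We know of no earlier work that chooses the schedule to make the cost sufficient, or that bounds the loss uniformly over kernels.

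#### 1.1.2 Experimental Design

The optimal linear statistic for a known signal in Gaussian noise is the matched filter (Grenander, 1950). Design problems with Brownian errors, such as those of Cressie (1978) and Dette et al. (2017), choose sampling times and weights for a given signal. Abelson and Tukey (1963) choose weights that maximize the worst correlation with a cone of signals. Our criterion in Section 4 is of their type, and we use their reduction to the extreme rays of the cone. The difference is that one function here generates both the signal and the weights, which makes the problem nonlinear.

#### 1.1.3 Volterra Equations

We invert the kernel using the potential measure of a subordinator (Schilling et al., 2012). The resulting linear equation is familiar from the theory of scale functions (Hubalek and Kyprianou, 2010). The first zero of a Mittag-Leffler function plays a similar role in the exit problem for stable processes (Bertoin, 1996). Our uniqueness argument for linear impact is the standard comparison of positive eigenfunctions (Krasnosel'skii, 1964).

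### 1.2 Roadmap and Outline

Section 2 sets up the model and reduces sufficiency to an integral equation. Section 3 solves this equation for a known kernel. Section 4 treats schedules that must work for all kernels, and Section 5 discusses limitations. The theorems are proved in the Appendix.

## 2 Basic Setup and Framework

### 2.1 Background and Model

Fix a duration $T>0$ and an order size $X>0$. A *schedule* is a bounded Borel function $v:[0,T]\to[0,\infty)$ with $\int_0^Tv=X$. We identify schedules that agree almost everywhere. The number of shares still to be bought is $y(t)=\int_t^Tv$. We write $*$ for convolution on $[0,\infty)$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,T)$.

**Assumption 1 (Kernel).** The kernel is a nonzero measure $K=\eta\delta_0+G(t)\,dt$. Here $\eta\ge0$, and $G:(0,\infty)\to[0,\infty)$ is nonincreasing and locally integrable.

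We denote this class by $\mathcal K$. We call $K$ *purely permanent* if $\eta=0$ and $G$ is constant on $(0,T)$.

**Assumption 2 (Impact function).** The function $f:[0,\infty)\to[0,\infty)$ is continuous, concave, strictly increasing and unbounded, with $f(0)=0$.

The price follows
$$S_t=S_0+\theta\mu(t)+\sigma W_t,\qquad \mu(t)=\eta f(v(t))+\int_0^tG(t-s)f(v(s))\,ds,\tag{1}$$
where $W$ is a standard Brownian motion, $\sigma>0$ is known, and the amplitude $\theta>0$ is unknown. The realized cost is
$$C=\int_0^T(S_t-S_0)v(t)\,dt\ \sim\ \mathcal N\big(\theta\langle v,\mu\rangle,\ \sigma^2\|y\|^2\big).\tag{2}$$

**Example 1.** With $f(v)=v$, the choice $\eta>0$ and $G$ constant is the linear Almgren–Chriss model. The choice $\eta=0$ and $G(t)=e^{-\rho t}$ is the Obizhaeva–Wang model.

### 2.2 Statistical Experiments and Sufficiency

We compare the observation of $C$ with that of the trajectory $S$, viewed as an element of $L^2(0,T)$. By (2), the cost has Fisher information
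$$\mathcal I_C=\frac{\langle v,\mu\rangle^2}{\sigma^2\|y\|^2}.$$
For the trajectory we use the Cameron–Martin theorem, which gives two cases.

- If $\mu(t)=\int_0^tm$ a.e. for some $m\in L^2$, the laws of $S$ for different $\theta$ are equivalent. The log-likelihood is $\sigma^{-2}(\theta\int m\,dS-\theta^2\|m\|^2/2)$, so $\mathcal I_S=\|m\|^2/\sigma^2$.
- Otherwise these laws are mutually singular, and we set $\mathcal I_S=\infty$.

**Definition 1.** The *efficiency of the cost* is $e(v,K)=\mathcal I_C/\mathcal I_S$. A schedule is *cost-sufficient* if $C$ is a sufficient statistic for $\theta$ in the experiment that observes $S$.

When $m$ exists, integration by parts gives $\langle v,\mu\rangle=\langle y,m\rangle$, so
$$e(v,K)=\frac{\langle y,m\rangle^2}{\|y\|^2\|m\|^2}\le1.\tag{3}$$

**Lemma 1.** *A schedule is cost-sufficient if and only if, for some $\kappa>0$,*
$$\mu(t)=\kappa\int_0^ty(s)\,ds\quad\text{for a.e. }t\in[0,T].\tag{4}$$

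*Proof.* The laws of $C$ are equivalent. If $C$ is sufficient, the laws of $S$ are therefore equivalent too, so $m$ exists. When $m$ exists, the factorization theorem shows that $C=\int y\,dS$ is sufficient exactly when $\int m\,dS$ is a.s. a function of $C$. The two variables are jointly Gaussian, so this means $m=\kappa y$. Finally, $\kappa>0$ because $\mu$ is nonnegative and nonzero. ∎

Thus the cost is sufficient when the expected return is at all times proportional to the unfilled part of the order.

**Example 2.** For a VWAP order and $K=t^{-\gamma}dt$, we have $y\propto T-t$ and $\mu'\propto t^{-\gamma}$. Hence
$$e=\frac{3(1-2\gamma)}{(1-\gamma)^2(2-\gamma)^2}\quad\text{for }\gamma<\tfrac12,\qquad e=0\quad\text{for }\gamma\ge\tfrac12.$$

The next lemma lets us solve (4) for the trading rate.

**Lemma 2.** *For $K\in\mathcal K$ there is a nonnegative, locally finite measure $U$ on $[0,\infty)$ such that $K*U$ is Lebesgue measure. If $K$ is not purely permanent, then $U((0,T))>0$. Condition (4) is equivalent to*
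$$f(v)=\kappa\,U*y\quad\text{a.e. on }[0,T].\tag{5}$$

*Proof.* Let $\widehat K$ be the Laplace transform of $K$. The function
$$\Phi(\lambda)=\lambda\widehat K(\lambda)=G(\infty)+\eta\lambda+\int_{(0,\infty)}(1-e^{-\lambda t})\,(-dG(t))$$
is a nonzero Bernstein function. The reciprocal of such a function is the Laplace transform of a nonnegative measure $U$ (Schilling et al., 2012, Chapters 3 and 5). Then $\widehat K\widehat U=1/\lambda$, as required.

If $U((0,T))=0$, then $U(\{0\})K$ is Lebesgue measure on $[0,T)$, so $K$ is purely permanent. Convolving (5) with $K$ gives (4). Convolving (4) with $U$ and differentiating gives (5). ∎

## 3 Schedules for a Known Kernel

### 3.1 Existence, Uniqueness and the Square-root Threshold

Equation (5) determines the trading rate from the past of $y$. The issue is whether $\kappa$ can be chosen so that the order ends exactly at time $T$. For concave impact, the rate may decay so fast that it never does.

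Put $H(t)=U([0,t])$ and
$$Z_\kappa(t)=\sum_{n\ge0}(-\kappa)^n\,(1*H^{*n})(t).\tag{6}$$
The series converges because $H$ is locally bounded.

**Theorem 1.** *Let $K\in\mathcal K$ and $X,T>0$.*

*(i) Suppose that $f$ satisfies Assumption 2 with $f'(0+)<\infty$, or that $f(v)=v^\delta$ with $\frac12\le\delta<1$. Then a cost-sufficient schedule exists if and only if $K$ is not purely permanent.*

*(ii) If $f(v)=v$ and $K$ is not purely permanent, this schedule is unique. It is given by $y=XZ_\kappa$, where $\kappa$ is the smallest positive solution of $Z_\kappa(T)=0$.*

*(iii) If $f(v)=v^\delta$ with $0<\delta<\frac12$ and $K=e^{-\rho t}dt$, no cost-sufficient schedule exists when*
$$\rho T<\frac{1-2\delta}{1-\delta}.$$

The proof is in Appendix A.1. Part (i) includes the logarithmic impact $f(v)=\log(1+v/v_0)$. Parts (i) and (iii) together show that $v^{1/2}$ is the most concave power for which existence holds for all horizons and all kernels that are not purely permanent.

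**Example 3.** In the linear Almgren–Chriss model, with $G\equiv G_0$, condition (4) reads $\eta y''+G_0y'+\kappa y=0$ with $y'(0)=0$. Put $b=G_0/2\eta$. The cost-sufficient rate is
$$v(t)\propto e^{-bt}\sin wt,$$
where $w\in[\pi/2T,\pi/T)$ solves $w\cos wT+b\sin wT=0$. For purely temporary impact, $y(t)=X\cos(\pi t/2T)$.

**Remark 1.** If $G$ is convex, then $\lambda\Phi(\lambda)$ is the Laplace exponent of a spectrally negative Lévy process with scale function $H$ (Hubalek and Kyprianou, 2010). The series (6) is then its second scale function $Z^{(q)}$ at $q=-\kappa$. Theorem 1 does not need convexity.

### 3.2 Power-law Kernels

A singular kernel enlarges the range of exponents for which we obtain existence. Write $E_\alpha(x)=\sum_{n\ge0}x^n/\Gamma(1+\alpha n)$ for the Mittag-Leffler function.

**Theorem 2.** *Let $K=t^{-\gamma}dt$ with $0<\gamma<1$, and let $f(v)=v^\delta$ with $0<\delta\le1$. If $2\delta+\gamma\ge1$, then for all $X,T>0$ there is exactly one cost-sufficient schedule. Its shape $t\mapsto y(Tt)/X$ depends only on $(\gamma,\delta)$. For $\delta=1$,*
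$$y(t)=X\,E_{1+\gamma}\big(-\zeta\,(t/T)^{1+\gamma}\big),$$
*where $\zeta$ is the smallest positive zero of $x\mapsto E_{1+\gamma}(-x)$.*

The proof is in Appendix A.2. Gatheral (2010) showed that $\delta+\gamma\ge1$ is necessary for the absence of dynamic arbitrage. Theorem 2 therefore covers every arbitrage-free model in this family.

**Example 4.** Take $\gamma=\frac12$, $\delta=1$ and $X=T=\sigma=1$. Summing the series gives $\zeta\approx2.110$ and the following rounded values.

| Schedule | Expected cost divided by $\theta$ | $\mathcal I_C$ | $\mathcal I_S$ |
|---|---|---|---|
| VWAP | 1.33 | 5.33 | $\infty$ |
| Cost-sufficient | 1.38 | 5.18 | 5.18 |

The two schedules have similar costs, and these costs are about equally informative. The infinite information in the VWAP trajectory comes from switching the trading rate on abruptly.

## 4 One Schedule for All Kernels

The schedules of Section 3 depend on the kernel, which may be poorly known. We now look for one schedule that performs well throughout $\mathcal K$. In this section $f(v)=v$.

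### 4.1 The Maximin Schedule

Let $\omega=\pi/2$. For $c>0$ define
$$v_c(t)=\sin(\omega t)\cosh\big(c(1-t)\big),\qquad y_c(t)=\int_t^1v_c,\qquad 0\le t\le1.\tag{7}$$
Write $X_c=y_c(0)$, $A_0=\int_0^1y_c^2$, $A_1=\int_0^1v_c^2$ and $A_2=\int_0^1(v_c')^2$. With $\Lambda=c^2+\omega^2$ and $s_c=\sinh(2c)/(2c)$, direct integration gives
$$X_c=\frac{\omega\cosh c}{\Lambda},\quad A_1=\frac14\Big(1+\frac{\omega^2s_c}{\Lambda}\Big),\quad A_2=\frac{\omega^2(1+s_c)-c^2}{4},\quad A_0=\frac{A_2}{\Lambda^2}+\frac{c^2\omega^2s_c}{\Lambda^3}.\tag{8}$$

By (3), the efficiency of $v_c$ is $A_1^2/(A_0A_2)$ for purely temporary impact. It is $X_c^4/(4A_0A_1)$ for purely permanent impact. The two agree when
$$4A_1^3=X_c^4A_2.\tag{9}$$
This equation has a root $c\in(2.106,\,2.107)$, which we now fix. Let $e^\star\approx0.5824$ be the common value of the two efficiencies.

**Theorem 3.** *Let $f(v)=v$ and $X,T>0$. Let $v^\star$ be the schedule proportional to $v_c(t/T)$. Then*
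$$\max_v\ \inf_{K\in\mathcal K}e(v,K)=\min_{K\in\mathcal K}e(v^\star,K)=e^\star,$$
*and $v^\star$ is the only maximizer. Every other schedule has efficiency below $e^\star$ for purely temporary or for purely permanent impact.*

The proof is in Appendix A.3. The schedule $v^\star$ resembles a VWAP order with a gradual start. It rises from zero to its average rate at about $T/4$, peaks at $1.2$ times that rate, and ends at $1.05$ times that rate. Its expected cost equals that of VWAP for permanent impact and is about $7\%$ higher for temporary impact.

**Corollary 1.** *Let $f(v)=v$ and $K\in\mathcal K$, and execute $n$ independent metaorders with the schedule $v^\star$. Let $\bar C$ be their average cost. Every unbiased estimator of the expected cost that uses the full trajectories and the kernel has variance at least $e^\star\operatorname{Var}(\bar C)$.*

*Proof.* The Cramér–Rao bound for $\theta\langle v^\star,\mu\rangle$ is
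$$\frac{\langle v^\star,\mu\rangle^2}{n\,\mathcal I_S}=e(v^\star,K)\operatorname{Var}(\bar C).\qquad∎$$

The estimator $\bar C$ itself needs no knowledge of the kernel.

### 4.2 Post-trade Prices

After the order ends, $y$ vanishes while transient impact is still decaying. Condition (4) then fails on the longer window. Even so, the loss can be bounded.

In this subsection prices are observed on $(0,\infty)$. We allow any $y\in H^1(0,\infty)$ with $y(0)=X$, and put $v=-y'$. Such a schedule may sell and need not end in finite time. Let $e_\infty(v,K)$ be the ratio (3) computed in $L^2(0,\infty)$, with value zero if no such $m$ exists. Let $\mathcal K_{\rm cm}\subset\mathcal K$ consist of the kernels whose $G$ is completely monotone, that is, a mixture of the functions $e^{-\rho t}$ with $\rho\ge0$.

**Theorem 4.** *Let $f(v)=v$. In the setting of this subsection,*
$$\max_v\ \inf_{K\in\mathcal K_{\rm cm}}e_\infty(v,K)=\frac12.$$
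*The maximum is attained by*
$$y(t)=Xe^{-t/2}\Big(\cos\frac{\sqrt3\,t}{2}+\frac1{\sqrt3}\sin\frac{\sqrt3\,t}{2}\Big).$$
*The schedule $y(t)=X(1+t)e^{-t}$, which never sells, has worst-case efficiency $\frac15$.*

The proof is in Appendix A.4. The maximizer solves $y''+y'+y=0$. The same equation governs the extremals of the Hardy–Littlewood inequality on the half-line (Hardy et al., 1952, Theorem 259).

## 5 Limitations

**What is estimated.** Our sufficiency results concern the amplitude $\theta$. A single cost has a Fisher information matrix of rank at most one, so trajectories remain valuable for learning the shape of the kernel. This is consistent with Theorem 2 of Li et al. (2022). Moreover, our criterion is a ratio. As Example 4 shows, a schedule can improve it by making the trajectory less informative, without making the cost more informative.

**The model.** Schedules are deterministic and the noise is Brownian. We do not treat feedback strategies, microstructure noise or a misspecified $f$. Theorems 3 and 4 are proved for linear impact only.

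**Cases left open.** For nonlinear $f$ we prove uniqueness only for power laws. We do not know the exact existence region for power laws when $2\delta+\gamma<1$. For schedules that never sell, Theorem 4 only places the best post-trade guarantee between $\frac15$ and $\frac12$.

## References

Abelson, R. P. and Tukey, J. W. (1963). Efficient utilization of non-numerical information in quantitative analysis: general theory and the case of simple order. *Annals of Mathematical Statistics* 34.

Almgren, R. and Chriss, N. (2001). Optimal execution of portfolio transactions. *Journal of Risk* 3.

Almgren, R., Thum, C., Hauptmann, E. and Li, H. (2005). Direct estimation of equity market impact. *Risk* 18.

Bertoin, J. (1996). On the first exit time of a completely asymmetric stable process from a finite interval. *Bulletin of the London Mathematical Society* 28.

Bouchaud, J.-P., Gefen, Y., Potters, M. and Wyart, M. (2004). Fluctuations and response in financial markets: the subtle nature of 'random' price changes. *Quantitative Finance* 4.

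Cressie, N. (1978). Estimation of the integral of a stochastic process. *Bulletin of the Australian Mathematical Society* 18.

Dette, H., Konstantinou, M. and Zhigljavsky, A. (2017). A new approach to optimal designs for correlated observations. *Annals of Statistics* 45.

Gatheral, J. (2010). No-dynamic-arbitrage and market impact. *Quantitative Finance* 10.

Gatheral, J., Schied, A. and Slynko, A. (2012). Transient linear price impact and Fredholm integral equations. *Mathematical Finance* 22.

Grenander, U. (1950). Stochastic processes and statistical inference. *Arkiv för Matematik* 1.

Hardy, G. H., Littlewood, J. E. and Pólya, G. (1952). *Inequalities*, 2nd ed. Cambridge University Press.

Hubalek, F. and Kyprianou, A. E. (2010). Old and new examples of scale functions for spectrally negative Lévy processes. *Progress in Probability* 63. arXiv:0801.0393.

Krasnosel'skii, M. A. (1964). *Positive Solutions of Operator Equations*. Noordhoff.

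Li, F., Ihnatiuk, V., Chen, Y., Lin, J., Kinnear, R., Schneider, A., Nevmyvaka, Y. and Lam, H. (2022). Do price trajectory data increase the efficiency of market impact estimation? arXiv:2205.13423.

Moallemi, C. C., Park, B. and Van Roy, B. (2008). Strategic execution in the presence of an uninformed arbitrageur. arXiv:0801.3001.

Neuman, E., Stockinger, W. and Zhang, Y. (2023). An offline learning approach to propagator models. arXiv:2309.02994.

Neuman, E. and Zhang, Y. (2023). Statistical learning with sublinear regret of propagator models. arXiv:2301.05157.

Obizhaeva, A. A. and Wang, J. (2013). Optimal trading strategy and supply/demand dynamics. *Journal of Financial Markets* 16.

Schilling, R. L., Song, R. and Vondraček, Z. (2012). *Bernstein Functions: Theory and Applications*, 2nd ed. De Gruyter.

## A Appendix

### A.1 Proof of Theorem 1

#### A.1.1 Reduction to a shooting problem

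The inverse $g=f^{-1}$ is convex and increasing with $g(0)=0$. It is therefore Lipschitz on bounded subsets of $[0,\infty)$. For $\kappa\ge0$ consider
$$y_\kappa(t)=X-\int_0^tg\big(\kappa\,(U*y_\kappa^+)(s)\big)\,ds,\qquad0\le t\le T.\tag{10}$$
For continuous functions bounded above by $X$, the argument of $g$ lies in $[0,\kappa XH(T)]$. Picard iteration thus gives a unique solution. It is nonincreasing in $t$, and continuous in $\kappa$ by Gronwall's inequality.

By Lemmas 1 and 2, the cost-sufficient schedules are exactly the functions $-y_\kappa'$ for which $y_\kappa(T)=0$.

When $f(v)=v^\delta$ with $\delta<1$, we put $p=1/\delta$ and $z=\kappa^{p/(p-1)}y_\kappa$. Then
$$z'=-(U*z^+)^p,\qquad z(0)=z_0:=\kappa^{p/(p-1)}X.\tag{11}$$

#### A.1.2 Proof of (i)

Suppose $K$ is purely permanent, with $G\equiv G_0$ on $(0,T)$. Then (4) reads $y'=-g(\kappa y/G_0)$. Since $g$ is locally Lipschitz and $g(0)=0$, the condition $y(T)=0$ forces $y\equiv0$. So no cost-sufficient schedule exists.

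Now suppose $K$ is not purely permanent. By Lemma 2 there are $0<a<b<T$ with $w:=U([a,b])>0$. Put $\varepsilon=\min(a,T-b)$. For any bounded $h\ge0$,
$$\int_\varepsilon^TU*h\ \ge\ \int_{[a,b]}\int_r^Th(s-r)\,ds\,U(dr)\ \ge\ w\int_0^\varepsilon h.\tag{12}$$
We have $y_0(T)=X>0$. By the intermediate value theorem, it suffices to derive a contradiction from the assumption that $y_\kappa(T)>0$ for all $\kappa$.

*Case $f'(0+)<\infty$.* Here $g(u)\ge u/f'(0+)$. By (10) and (12),
$$y_\kappa(\varepsilon)\ge\frac{\kappa}{f'(0+)}\int_\varepsilon^TU*y_\kappa\ge\frac{\kappa w\varepsilon}{f'(0+)}\,y_\kappa(\varepsilon).$$
This is false for large $\kappa$.

*Case $f(v)=v^\delta$ with $1<p\le2$.* Put $J=\int_0^\varepsilon z$. Monotonicity of $z$, Jensen's inequality and (12) give
$$\frac J\varepsilon\ge z(\varepsilon)\ge\int_\varepsilon^T(U*z)^p\ge T^{1-p}(wJ)^p.$$
Since $p>1$, the quantity $J$ is bounded uniformly in $z_0$.

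We now show that $J\to\infty$ as $z_0\to\infty$. Fix $L>0$ and take $z_0\ge L/\varepsilon$. Put
$$\beta=1+U(\{0\}),\qquad \xi=\frac1{z_0}+U\big((0,L/z_0]\big),\qquad q=z+\xi z_0.$$
On $[0,L/z_0]$ we have $1+U*z\le\beta q$. Because $p\le2$, we also have $u^p\le(1+u)^2$ for $u\ge0$. Hence $q'\ge-\beta^2q^2$ on this interval. Since $q(0)\ge z_0$, it follows that $q(t)\ge(z_0^{-1}+\beta^2t)^{-1}$. Integrating,
$$J\ge\beta^{-2}\log(1+\beta^2L)-\xi L.$$
For fixed $L$ we have $\xi\to0$ as $z_0\to\infty$. As $L$ is arbitrary, $J\to\infty$, which is the required contradiction.

#### A.1.3 Proof of (ii)

Let $y$ belong to a cost-sufficient schedule, so that $y(t)=\kappa\int_t^TU*y$. We first show that $y(t)$ is comparable to $T-t$.

Let $T'$ be the first zero of $y$. If $T'<T$, then
$$0=\int_{T'}^TU*y\ge\int_{[a,b]}\int_{(T'-r)^+}^{T-r}y(s)\,ds\,U(dr)>0,$$
because $(T'-r)^+<\min(T',T-r)$. So $y>0$ on $[0,T)$. On $[b,T]$ we have $v=\kappa U*y\ge\kappa w\,y(T-a)>0$, and $v$ is bounded. Hence $y(t)/(T-t)$ lies between two positive constants.

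Now let $(y_1,\kappa_1)$ and $(y_2,\kappa_2)$ be two solutions. Then $M=\sup_{[0,T)}y_1/y_2$ is finite and positive, and
$$y_1(t)=\kappa_1\int_t^TU*y_1\le M\frac{\kappa_1}{\kappa_2}\,y_2(t).$$
The definition of $M$ gives $\kappa_1\ge\kappa_2$. By symmetry $\kappa_1=\kappa_2$, and uniqueness in (10) gives $y_1=y_2$.

Thus $\kappa\mapsto y_\kappa(T)$ has exactly one zero and is positive before it. Up to and including this zero, (10) reads $y_\kappa=X-\kappa H*y_\kappa$. The solution of this equation is $XZ_\kappa$, which proves the formula.

#### A.1.4 Proof of (iii)

Here $\Phi(\lambda)=\lambda/(\lambda+\rho)$, so $U=\delta_0+\rho\,dt$. Suppose a cost-sufficient schedule exists. Then the function $z$ in (11) is nonnegative and $z(T)=0$.

Put $u=U*z=z+\rho\int_0^tz$. Then $u(0)=z_0$, and
$$z'=-u^p\le-z^p,\qquad u'=-u^p+\rho z\ge-u^p.$$
By comparison, $z\le\varphi\le u$, where
$$\varphi(t)=\big(z_0^{1-p}+(p-1)t\big)^{-\nu},\qquad\nu=\frac1{p-1}<1.$$
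Since $\varphi(t)\le(T/t)^\nu\varphi(T)$ on $(0,T]$,
$$\varphi(T)\le u(T)=\rho\int_0^Tz\le\frac{\rho T}{1-\nu}\,\varphi(T).$$
Therefore $\rho T\ge1-\nu=(1-2\delta)/(1-\delta)$. ∎

### A.2 Proof of Theorem 2

Here $\Phi(\lambda)=\Gamma(1-\gamma)\lambda^\gamma$, so $U(dt)=t^{\gamma-1}dt/(\Gamma(\gamma)\Gamma(1-\gamma))$. For $\delta=1$, the series (6) becomes
$$Z_\kappa(t)=E_{1+\gamma}\big(-\kappa t^{1+\gamma}/\Gamma(1-\gamma)\big),$$
and Theorem 1(ii) applies.

Let $\delta<1$, and let $z$ solve (11) on $[0,\infty)$ with $z_0=1$. Put $\alpha=(1+p\gamma)/(p-1)$. For $\ell>0$, the solution with initial value $\ell^\alpha$ is $\ell^\alpha z(\ell t)$. The function $z$ is strictly decreasing, so it has at most one zero.

If $z$ has a zero $T_1$, exactly one initial value produces a zero at $T$. The unique cost-sufficient schedule is then $y(t)=Xz(T_1t/T)$. It remains to show that $T_1$ exists.

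Suppose $z>0$ everywhere, and put $J(t)=\int_0^tz$. For $s\in[t,2t]$ we have $(U*z)(s)\ge c_1t^{\gamma-1}J(t)$, with a constant $c_1>0$. Hence
$$J'(t)\ge z(t)-z(2t)\ge c_1^p\,t^{1-p(1-\gamma)}J(t)^p.$$
Dividing by $J^p$ and integrating over $[1,\infty)$ gives
$$\frac{J(1)^{1-p}}{p-1}\ge c_1^p\int_1^\infty t^{1-p(1-\gamma)}\,dt.$$
The integral diverges when $p(1-\gamma)\le2$, which is the condition $2\delta+\gamma\ge1$. This is a contradiction. ∎

### A.3 Proof of Theorem 3

The problem is invariant under rescaling of time and of order size. We take $T=1$ and $X=X_c$, and write $v=v_c$ and $y=y_c$.

#### A.3.1 The constants and the shape of the schedule

The quantities in (8) increase with $c$. For $X_c$, $A_0$ and $A_1$ this follows from (7). For $A_2$ it follows from its Taylor series. Evaluating (8) gives the following rounded values.

| $c$ | $X_c^2$ | $A_0$ | $A_1$ | $A_2$ | $4A_1^3-X_c^4A_2$ |
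|---|---|---|---|---|---|
| 2.106 | 0.89986 | 0.35991 | 0.96581 | 4.44904 | $+0.0010$ |
| 2.107 | 0.90051 | 0.36010 | 0.96647 | 4.45553 | $-0.0021$ |

So (9) has a root in $(2.106,2.107)$. At this root put
$$k=\frac{A_1^2}{A_2}=\frac{X^4}{4A_1}=e^\star A_0.$$
The table gives
$$X^2<0.901,\quad0.9658<A_1<0.9665,\quad A_2<4.456,\quad0.209<k<0.21,\quad e^\star>0.58.$$

We also need three facts about $v$. Note that $v(0)=0$ and $v(1)=1$.

**(F1)** The function $v$ increases on $[0,t_0]$ and decreases on $[t_0,1]$, where $0.47<t_0<0.48$. Its maximum $M$ is less than $1.14$.

To see this, write
$$v'(t)=c\cos(\omega t)\cosh(c(1-t))\Big(\frac\omega c-\phi(t)\Big),\qquad\phi(t)=\frac{\tanh(cr)}{\tan(\omega r)},\quad r=1-t.$$
The function $\phi$ increases in $t$, because $\tanh(cr)/r$ decreases in $r$ and $\tan(\omega r)/r$ increases in $r$. Evaluation gives
$$0.733<\phi(0.47)<0.734,\qquad0.745<\omega/c<0.746,\qquad\phi(0.48)>0.749.$$
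This locates $t_0$ and shows that $v'<0.04$ on $[0.47,t_0]$. Finally, $v(0.47)<1.139$.

**(F2)** We have $v(0.4)<1.13$ and $v(0.8)^2<1.08$, by direct evaluation.

**(F3)** We have $v'(t)^2\ge42.7-354t$ on $[0,0.2]$.

Indeed, $v'(0)=\omega\cosh c>6.54$. Since $c>\omega$,
$$v''(t)=(c^2-\omega^2)v(t)-2c\omega\cos(\omega t)\sinh(c(1-t))\ge-2c\omega\sinh c>-27.$$
So $v'(t)\ge6.54-27t>0$ on $[0,0.2]$, and squaring gives (F3).

#### A.3.2 The lower bound for every kernel

Extend $v$ by zero to negative times. For $0<a\le1$, the kernel $G=\mathbf 1_{(0,a]}$ has $m=m_a$, where $m_a(t)=v(t)-v(t-a)$. Define
$$R(a)=\int_0^{1-a}v(s)v(s+a)\,ds,\qquad N(a)=\langle y,m_a\rangle=\int_0^aR,\qquad D(a)=\|m_a\|^2.$$
We claim that
$$N(a)^2\ge kD(a)\qquad\text{for }0<a\le1.\tag{13}$$
Expanding the square in $D$ gives
$$D(a)=A_1+\int_0^{1-a}v^2-2R(a),\qquad\text{equivalently}\qquad R(a)=A_1-\frac12\int_{1-a}^1v^2-\frac{D(a)}2.\tag{14}$$
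We prove (13) on three ranges of $a$.

*Range $0<a\le0.2$.* By Cauchy–Schwarz,
$$m_a(t)^2\le\min(t,a)\int_{(t-a)^+}^t(v')^2.$$
Integrating in $t$ and using (F3),
$$D(a)\le A_2a^2-\frac12\int_0^a(a-s)^2v'(s)^2\,ds\le A_2a^2-(7.116-14.75a)a^3\le A_2a^2-4.16a^3.$$
By (14), (F1) and (F2), we have $R(s)\ge A_1-0.54s-A_2s^2/2$ for $s\le0.2$. Hence $N(a)\ge A_1a-0.42a^2>0$. Since $kA_2=A_1^2$,
$$N(a)^2\ge A_1^2a^2-0.82a^3\qquad\text{and}\qquad kD(a)\le A_1^2a^2-0.86a^3.$$
This proves (13) on the first range. The same bounds give $D(0.2)<0.145$ and $N(0.2)>0.176$.

*Range $0.2\le a\le0.6$.* Put $b=1-a$. Differentiating (14) and using $v(1)=1$,
$$D'(a)=2v(b)-v(b)^2-2\int_0^bv(s)v'(s+a)\,ds\le1+2M(M-1)<1.32.$$
Here we used that the total decrease of $v$ is $M-1$.

Write $a=0.2+x$ with $0\le x\le0.4$. Then $D(a)\le0.145+1.32x$. By (14), (F2) and $M^2<1.3$,
$$R(a)\ge0.965-\tfrac12(0.216+1.3x)-\tfrac12(0.145+1.32x)\ge0.784-1.31x.$$
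Therefore $N(a)\ge0.176+0.784x-0.655x^2>0$. Using $k<0.21$ and expanding,
$$N(a)^2-kD(a)\ge(0.00052-0.00124x)+x^2\,(0.384-1.028x+0.429x^2).$$
Both brackets decrease on $[0,0.4]$ and are positive at $x=0.4$. This proves (13) on the second range.

*Range $0.6\le a\le1$.* Now $b=1-a\le0.4$. For $0\le s\le b$, (F1) gives $v'(s)\ge0\ge v'(s+a)$. Hence
$$R''(a)=v'(b)-\int_0^bv'(s)v'(s+a)\,ds\ge0.$$
So $R$ is convex on this range. Since $R(1)=0$, we get $\int_a^1R\le bR(a)/2$. As $N(1)=X^2/2$, it follows that
$$N(a)^2\ge\frac{X^4}4-X^2\int_a^1R\ge kA_1-0.1802\,R(a).$$
For $0\le s\le b$, (F1) and (F2) also give $v(s)\le1.13\le1.13\,v(s+a)$. Thus $\int_0^bv^2\le1.13R(a)$, and (14) yields
$$kD(a)\le k\big(A_1-0.87R(a)\big)\le kA_1-0.1818\,R(a).$$
This completes the proof of (13).

Now take any $K\in\mathcal K$. Almost everywhere on $(0,1)$ we can write $G=\int_{(0,1]}\mathbf 1_{(0,a]}\,\pi_G(da)$, where $\pi_G$ is a nonnegative measure with $\int a\,\pi_G(da)<\infty$. Since $\|m_a\|\le a\sqrt{A_2}$, the function
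$$m=\eta v'+\int m_a\,\pi_G(da)$$
is well defined in $L^2$, and $\mu(t)=\int_0^tm$. Also $\langle y,v'\rangle=A_1=\sqrt k\,\|v'\|$. By (13) and the triangle inequality,
$$\langle y,m\rangle\ge\sqrt k\Big(\eta\|v'\|+\int\|m_a\|\,\pi_G(da)\Big)\ge\sqrt k\,\|m\|.$$
Hence $e(v,K)\ge k/A_0=e^\star$. Equality holds for purely temporary and for purely permanent impact.

#### A.3.3 A sharp inequality

**Lemma 3.** *Let $L>0$, and let $h\in H^2(0,L)$ satisfy $h'(0)=0$ and $h(L)=0$. Then*
$$Q(h):=\int_0^L\Big((h'')^2+2(c^2-\omega^2)(h')^2+\Lambda^2h^2\Big)\,dt\ \ge\ 2c\Lambda\tanh(c)\,h(0)^2.$$
*For $h\ne0$, equality holds if and only if $L=1$ and $h$ is a multiple of $y_c$.*

*Proof.* Expand $h=\sum_{n\ge0}h_n\cos(k_nt)$ with $k_n=(n+\frac12)\pi/L$. The boundary conditions allow two termwise differentiations in $L^2$. With $\lambda=c+i\omega$, Parseval's identity gives
$$Q(h)=\frac L2\sum_n|k_n^2+\lambda^2|^2h_n^2.$$
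Since $h(0)=\sum_nh_n$, the Cauchy–Schwarz inequality gives
$$h(0)^2\le\Psi(L)\,Q(h),\qquad\Psi(L)=\frac2L\sum_n\frac1{|k_n^2+\lambda^2|^2}.$$
For each $L$, equality holds only on a one-dimensional space of functions $h$.

The partial fraction expansion of $\tanh$ reads $\frac2L\sum_n(k_n^2+\lambda^2)^{-1}=\tanh(\lambda L)/\lambda$. Taking imaginary parts,
$$\Psi(L)=-\frac1{2c\omega}\operatorname{Im}\frac{\tanh(\lambda L)}{\lambda},\qquad\Psi'(L)=\frac{\sinh(2cL)\sin(\pi L)}{4c\omega\,|\cosh(\lambda L)|^4}.$$
So the local maxima of $\Psi$ are at the odd integers $L$, where $\Psi(L)=\coth(cL)/(2c\Lambda)$. The unique global maximum is therefore at $L=1$, which proves the inequality.

Finally, (8) gives $Q(y_c)=c\omega^2\sinh(2c)/\Lambda=2c\Lambda\tanh(c)X_c^2$. So $y_c$ attains equality. ∎

#### A.3.4 Optimality and uniqueness

Let $\tilde v$ be a schedule of size $X$ whose efficiency is at least $e^\star$ for both purely temporary and purely permanent impact. We show that $\tilde v=v$.

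Positive efficiency for temporary impact forces $\tilde v\in H^1$ and $\tilde v(0)=0$. Put $L=\|\tilde v\|^2/A_1$, and define $h(t)=\tilde y(t/L)$ on $[0,L]$. Then $h$ satisfies the boundary conditions of Lemma 3, with $h(0)=X$ and $\int(h')^2=A_1$. This change of time leaves both efficiencies unchanged.

Put $x=\int h^2/A_0$. The efficiency for permanent impact equals $e^\star/x$. It lies in $[e^\star,1]$, so $e^\star\le x\le1$. The assumption for temporary impact then gives $\int(h'')^2\le A_2/x$. Therefore
$$Q(h)-Q(y)\le A_2\Big(\frac1x-1\Big)-\Lambda^2A_0(1-x)=(1-x)\Big(\frac{A_2}x-\Lambda^2A_0\Big)\le0,$$
because $A_2/x<7.7$ and $\Lambda^2A_0>17$. By Lemma 3, $L=1$ and $h=y$. Hence $\tilde v=v$. ∎

### A.4 Proof of Theorem 4

All norms and inner products are now those of $L^2(0,\infty)$.

*Upper bound.* The efficiency for purely temporary impact is zero unless $v\in H^1(0,\infty)$ and $v(0)=0$. In that case $\langle v,v'\rangle=0$. Temporary impact has $m\propto v'$, and permanent impact has $m\propto v$. By Bessel's inequality, the two efficiencies sum to at most one. So one of them is at most $\frac12$.

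*Lower bound.* Take $X=1$ and $\beta\ge1$. Let $y$ solve $y''+\beta y'+y=0$ with $y(0)=1$ and $y'(0)=0$. The two schedules in the theorem correspond to $\beta=1$ and $\beta=2$.

The rate $v$ solves the same equation, with $v(0)=0$ and $v'(0)=1$. Multiplying this equation by $v'$ and by $v$, and integrating, gives $\|v'\|^2=\|v\|^2=1/(2\beta)$. Since $y=v'+\beta v$,
$$\|y\|^2=\frac{1+\beta^2}{2\beta},\qquad\langle y,v'\rangle=\frac1{2\beta},\qquad\langle y,v\rangle=\frac12.$$
So the efficiency is $1/(1+\beta^2)$ for temporary impact and $\beta^2/(1+\beta^2)$ for permanent impact.

Next take $G(t)=e^{-\rho t}$ with $\rho>0$. Then $\mu=G*v$ and $m_\rho:=\mu'=v-\rho\mu$. The autocorrelation $R(a)=\int_0^\infty v(s)v(s+a)\,ds$ solves the same differential equation as $y$, with $R(0)=1/(2\beta)$ and $R'(0)=0$. Thus $R=y/(2\beta)$, and
$$\langle y,m_\rho\rangle=\langle v,\mu\rangle=\int_0^\infty e^{-\rho a}R(a)\,da=\frac{\rho+\beta}{2\beta(\rho^2+\beta\rho+1)}.$$
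Since $\langle\mu,\mu'\rangle=0$,
$$\|m_\rho\|^2=\langle v,m_\rho\rangle=\|v\|^2-\rho\langle v,\mu\rangle=\frac1{2\beta(\rho^2+\beta\rho+1)}.$$
Both formulas also hold at $\rho=0$. Hence, for all $\rho\ge0$,
$$e_\infty=\frac{(\rho+\beta)^2}{(1+\beta^2)(\rho^2+\beta\rho+1)}\ge\frac1{1+\beta^2}.$$

A general $K\in\mathcal K_{\rm cm}$ has $G(t)=\int e^{-\rho t}\,\pi_G(d\rho)$ for a nonnegative measure $\pi_G$. Local integrability of $G$ gives $\int(1+\rho)^{-1}\pi_G(d\rho)<\infty$. Therefore $m=\eta v'+\int m_\rho\,\pi_G(d\rho)$ is well defined in $L^2$. The triangle inequality, used as in Appendix A.3.2, gives $e_\infty(v,K)\ge1/(1+\beta^2)$, with equality for temporary impact. Taking $\beta=1$ and $\beta=2$ completes the proof. ∎
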